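# Optimal Seed Reuse for Verifying Latent-Conditioned Parameterized Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent-conditioned parameterized quantum circuit (LPQC) can prepare the same random state repeatedly by reusing its latent seed. We ask how often seeds must be reused to verify, in the 1-Wasserstein distance, that a source produces the ensemble of a given LPQC. Consider $S$ seeds, $k$ copies per seed, and a $\Lambda$-Lipschitz generator of latent dimension $d$, and put $H=d\ln(k\Lambda)$. For pure outputs and $\ln S\gtrsim H$, we prove that SWAP tests reach accuracy $O(H/k+H/\sqrt{k\ln S})$ against arbitrary sources, on any number of qubits. When $\Lambda\gtrsim\max(k,d^2)$, no measurement improves this by more than a constant factor. For $n$-qubit mixed outputs of any rank and fixed $d,\Lambda$, the $k$-th moment operator determines the ensemble to within $n^2k^{-1+o(1)}$, and to within $k^{-1+o(1)}$ among LPQCs. The exponent is optimal. The proof uses a polynomial approximation theorem in which covering numbers replace the ambient dimension.

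## I. Introduction

A generative model for quantum data outputs an ensemble of states, whose quality is naturally measured in the Wasserstein distance. Tran, Chinzei, Endo, and Oshima [1] proved that LPQCs are universal in this distance. In their model, a classical network turns a low-dimensional random seed into the angles of a circuit. They also point out an advantage for verification: fixing the seed yields repeated copies of a sample, without post-selection.

Some repetition is indispensable, because one copy per seed reveals only the average density matrix. How much is needed is less clear. Tomography of each sample has a cost exponential in the number of qubits. Matching each sample to a finite catalog [2,3] removes that cost, but resolves distances only down to order $k^{-1/2}$. Moment methods reach order $1/k$, but their constants grow with the ambient dimension [4,5].

We prove that an LPQC admits both improvements at once. The ensemble can be resolved almost quadratically better than its individual members, at a price set by the latent dimension. For pure outputs we determine the tradeoff between seeds and copies. For mixed outputs we obtain the optimal exponent of $k$, for any number of ancillas.

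## II. Preliminaries

Let $\mathcal D$ be the set of $n$-qubit density operators, with trace distance $D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1\le1$. The Helstrom projector $E$ of a pair satisfies $\operatorname{Tr}E(\rho-\sigma)=D(\rho,\sigma)$, and has rank one for distinct pure states. An ensemble is a probability measure on $\mathcal D$, and $\mathcal W_1$ is the optimal transport distance with cost $D$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

*LPQC ensembles.—* Rescale the compact latent space into $[0,1]^d$. A seed $z$, drawn from any prior, determines continuous angles $\theta(z)$. Running the circuit and discarding its ancillas gives $\rho(z)$. We call the law of $\rho(z)$ a *$(d,\Lambda)$-ensemble* if
$$D(\rho(z),\rho(z'))\le\Lambda\|z-z'\|_\infty .$$
For Pauli rotations, half the $\ell_\infty\to\ell_1$ Lipschitz constant of the network is a valid $\Lambda$. Multimodal priors and soft mixtures of experts are included. Subdividing the cube shows that the support has an $\eta$-net of output states of size at most
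$$\lceil\Lambda/\eta\rceil^d. \tag{1}$$
Throughout, $k,\Lambda\ge2$ and
$$H=d\ln(k\Lambda),\qquad H_0=d\ln\Lambda .$$

*The verification task.—* An unknown source $Q$ supplies $S$ blocks $\sigma_i^{\otimes k}$, with independent $\sigma_i\sim Q$. Their joint state is $M_k(Q)^{\otimes S}$, where
$$M_k(Q)=\int\sigma^{\otimes k}\,dQ(\sigma).$$
The verifier also receives $S$ blocks from the model $P$. It *verifies $P$ to accuracy $\varepsilon$* if it accepts $Q=P$ and rejects every $Q$ with $\mathcal W_1(P,Q)>\varepsilon$, each with probability at least $2/3$. If $M_k(P)=M_k(Q)$, then every polynomial of degree at most $k$ in the matrix entries has the same integral under $P$ and $Q$.

*Known tools.—* We use three published results.

**(F1)** [2] Given $M$ rank-one projectors $E_i$ and $\beta<1/2$, there is a measurement on $\sigma^{\otimes J}$ that estimates all $\operatorname{Tr}E_i\sigma$ within $C\sqrt{\ln(M/\beta)/J}$, with probability at least $1-\beta$, for every state $\sigma$.

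**(F2)** [6, Lemma 25] For $\gamma,\tau\in(0,1/2)$ there is a polynomial $\mathsf s_{\gamma,\tau}:[-1,1]\to[0,1]$ of degree $O(\gamma^{-1}\ln(1/\tau))$ that is at most $\tau$ on $[-1,-\gamma]$ and at least $1-\tau$ on $[\gamma,1]$. By Chebyshev's growth bound, $|\mathsf s(x)|\le(2|x|)^{\deg\mathsf s}$ for $|x|\ge1$.

**(F3)** [7] Suppose that laws $P',Q'$ on a finite metric space satisfy $P'(A)\le Q'\{y:D(y,A)\le r\}+\beta$ for all $A$. Then some coupling has $\Pr(D>r)\le\beta$.

## III. Seed–Copy Tradeoff for Pure-State Distributions

Our first result gives upper and lower bounds in terms of the same function,
$$\varepsilon(h)=\frac hk+\frac h{\sqrt{k\ln S}} .$$

**Theorem 1 (Optimal seed reuse).**

(a) *If $\ln S\ge CH$, a procedure using only SWAP tests verifies every pure $(d,\Lambda)$-ensemble to accuracy $C\varepsilon(H)$. It needs to know only $d,\Lambda,k,S$. The source may be any ensemble of pure or mixed states.*

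(b) *If $\Lambda\ge Cd^2$ and $\ln S\ge H_0$, there are ancilla-free $(d,\Lambda)$-ensembles $P,Q$ on $O(\ln H_0)$ qubits, with uniform prior, such that*
$$\mathcal W_1(P,Q)\ge c\min\{1,\varepsilon(H_0)\},\qquad \|M_k(P)-M_k(Q)\|_1\le\frac1{9S}.$$
*No verifier distinguishes them, even with a full description of both. If $\ln S\ge k$, their $k$-th moments are equal.*

For $\Lambda\ge k$ we have $H\le2H_0$, so the bounds match up to a constant.

*Proof sketch.*

1. *Moments control transport* (Sec. III A). The operator $M_J(P)$ has approximate rank $e^{O(H)}$. Knowing it to precision $e^{-O(H)}$ determines $P$ to accuracy $\sqrt{H/J}$.
2. *Extrapolation* (Sec. III B). At that precision, $k$ SWAP tests per pair of seeds give access to moments of order $J\asymp k\min(k,\ln S)/H$.
3. *Indistinguishable ensembles* (Secs. III C and III D). The generator can trace a star with exponentially many arms. Cancellation between arms hides the low orders, and cancellation along each arm hides the high orders.

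### A. Moments Control Transport

**Lemma 2.** *Let $P$ be a pure ensemble supported within distance $1/J$ of a set $X$ of $N\le e^h$ pure states, where $h\ge\max(1,\ln J)$. For every ensemble $Q$,*
$$\mathcal W_1(P,Q)\le C\sqrt{h/J}+C\sqrt N\,\|M_J(P)-M_J(Q)\|_2 .$$

*Proof.* Put $\Delta=M_J(P)-M_J(Q)$ and $\beta=\frac12\|\Delta\|_1$.

*Step 1: Comparing norms.* Round $P$ to an ensemble $P'$ on $X$. Pure states satisfy $D(\psi^{\otimes J},x^{\otimes J})\le\sqrt J\,D(\psi,x)$, so rounding moves $M_J(P)$ by at most $J^{-1/2}$. The traceless operator $M_J(P')-M_J(Q)$ has at most $N$ positive eigenvalues. Testing it against its positive spectral projector gives
$$\beta\le\sqrt N\|\Delta\|_2+2J^{-1/2}. \tag{2}$$

*Step 2: The source is close to $X$.* Let $\Sigma=\sum_{x\in X}x^{\otimes J}$, and let $\Pi$ project onto its eigenvalues that are at least $1/J$. Since $x^{\otimes J}\le\Sigma$ has rank one, $\operatorname{Tr}(I-\Pi)x^{\otimes J}\le1/J$. Hence
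$$\operatorname{Tr}\Pi M_J(Q)\ge1-\beta-2J^{-1/2}.$$
On the other hand, $\Pi\le J\Sigma$ and $\operatorname{Tr}x\sigma\le1-D(x,\sigma)^2$, so
$$\operatorname{Tr}\Pi\sigma^{\otimes J}\le JNe^{-JD(\sigma,X)^2}.$$
This is at most $1/J$ when $D(\sigma,X)^2\ge3h/J$. Therefore
$$\mathbb E_QD(\sigma,X)\le\sqrt{3h/J}+\beta+3J^{-1/2}. \tag{3}$$

*Step 3: Coupling through a measurement.* Apply (F1) to the Helstrom projectors of all pairs in $X$, with error $\gamma=C\sqrt{h/J}$ and failure probability $e^{-h}$. Output the state $\hat x\in X$ whose expectations are closest to the estimates in the maximum norm.

If $x\in X$ is nearest to $\sigma$, then on success $D(\hat x,x)\le2D(\sigma,X)+2\gamma$. Thus
$$\mathbb E\,D(\sigma,\hat x)\le3D(\sigma,X)+2\gamma+e^{-h}.$$
The laws of $\hat x$ under $P$ and $Q$ differ by at most $\beta$ in total variation. The triangle inequality for $\mathcal W_1$, together with (2) and (3), proves the lemma. ∎

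### B. Extrapolating SWAP Tests

A SWAP test on $\rho\otimes\sigma$ fails with probability $p=(1-\operatorname{Tr}\rho\sigma)/2$. We estimate a high power of $1-p$ from few trials, using the random-walk expansion of monomials in Chebyshev polynomials $T_j$ [8].

**Lemma 3.** *Let $4L\le\kappa\le K$, with $L,\kappa,K$ positive integers. There is a statistic $g$ of $2\kappa$ independent Bernoulli$(p)$ variables such that, for every $p\in[0,1]$,*
$$\big|\mathbb Eg-(1-p)^{K+\kappa}\big|\le2e^{-L\kappa/(8K)},\qquad \mathbb Eg^2\le36^L .$$

*Proof.* Put $p_0=4L/\kappa$. Let $W$ be a sum of $K$ independent steps, each equal to $+1$ or $-1$ with probability $p_0/4$ apiece and to $0$ otherwise. Define
$$a(x)=\mathbb E\big[T_{|W|}(1-2x)\mathbf 1_{|W|\le L}\big]=\sum_{j\le L}a_jx^j .$$
The coefficients of $T_j(1-2x)$ alternate in sign, so $\sum_j|a_j|\le T_L(3)\le6^L$.

Let $Y_1,Y_2$ be the sums of the two halves of the sample, and set
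$$g=\mathbf 1_{Y_1=0}\sum_{j\le L}a_jp_0^{-j}\binom{Y_2}j\Big/\binom\kappa j .$$
Then $\mathbb Eg=(1-p)^\kappa a(p/p_0)$.

For $p\le p_0$, write $p=p_0(1-\cos\vartheta)/2$. Since $\mathbb E\cos(W\vartheta)=(1-p)^K$, the bias is at most $\Pr(|W|>L)$. We have $\mathbb Ee^{sW}\le e^{Kp_0s^2/2}$ for $|s|\le1$. Chernoff's bound with $s=\kappa/(4K)$ gives the claimed bias.

For $x=p/p_0\ge1$, we have $|\mathbb Eg|\le e^{-4Lx}(6x)^L\le e^{-2L}$, while $(1-p)^{K+\kappa}\le e^{-4L}$. The bias bound holds here too.

Finally,
$$|g|\le\mathbf 1_{Y_1=0}\,6^L\max\{1,Y_2/(4L)\}^L\le\mathbf 1_{Y_1=0}\,6^Le^{Y_2/4},$$
so $\mathbb Eg^2\le36^L(1-p)^\kappa(1+p)^\kappa\le36^L$. ∎

### C. Angular and Radial Cancellation

The lower bound needs two signed measures. The second is constructed by the Blaschke-product method of Müntz–Jackson theory [9].

**Lemma 4.** *Let $1\le q<\ell$ be integers.*

(a) *There are a set $V$ of $\lceil e^{12q}\rceil$ unit vectors in $\mathbb R^{128q}$, with pairwise inner products of modulus at most $1/2$, and a function $\xi:V\to[-1,1]$ such that $\sum_v\xi(v)^2\ge|V|/2$ and $\sum_v\xi(v)f(v)=0$ for all polynomials $f$ of degree at most $2q$.*

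(b) *There is a signed measure $\lambda$ on $[0,1]$, with $|\lambda|([0,1])=1$, such that*
$$\int u^a\,d\lambda=0\quad(a=0\text{ and }a=q+1,\dots,\ell),\qquad\int\sqrt u\,d\lambda\ge cq/\ell .$$

*Proof.* (a) Use normalized sign vectors. By Hoeffding's inequality, each choice excludes at most a fraction $2e^{-16q}$ of them, so greedy selection produces $V$.

On sign vectors, the polynomials of degree at most $2q$ span a space of dimension at most $(64e)^{2q}\le|V|/2$. Let $\xi$ be a vertex of the polytope cut out of $[-1,1]^V$ by these linear constraints. At least half its coordinates are $\pm1$.

(b) By partial fractions,
$$F(s)=\frac1{(1+s)^2}\prod_{a=q+1}^{\ell}\frac{a-s}{a+s}$$
is the Laplace transform of a real integrable function $f$ on $[0,\infty)$. At $s=i\omega$ the product equals $e^{-i\varphi(\omega)}$, where $\varphi(\omega)=2\sum_a\arctan(\omega/a)$. With $y_0=\varphi'(0)$,
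$$|\varphi'(\omega)-y_0|=\sum_a\frac{2\omega^2}{a(a^2+\omega^2)}\le|\omega|\sum_{a\ge2}a^{-2}\le|\omega| .$$
Thus $e^{iy_0\omega}F(i\omega)$ and its derivative have $L^2$ norms at most $C$. Plancherel's theorem gives $\int(1+(y-y_0)^2)f(y)^2dy\le C$, and Cauchy–Schwarz gives $\|f\|_1\le C$.

Push $f(y)\,dy$ forward by $u=e^{-y}$. The resulting measure has moments $F(a)$, with $F(0)=1$ and
$$F(1/2)=\frac49\cdot\frac{2q+1}{2\ell+1}.$$
Subtract a unit atom at $u=0$ and normalize. ∎

### D. Proof of the Tradeoff

*Proof of Theorem 1.*

**(i) The verifier.** We may assume $k\ge CH$, since otherwise the accuracy claimed in (a) exceeds one. Choose
$$\kappa=\lfloor k/2\rfloor,\quad L=\Big\lfloor\min\Big\{\frac\kappa4,\frac{\ln S}8\Big\}\Big\rfloor,\quad K=\Big\lfloor\frac{L\kappa}{100H}\Big\rfloor,\quad K'=K+\kappa .$$
Then $K\ge\kappa$ and $K'+1\le k^2$. Consider
$$\Xi=\iint\Big(\frac{1+\operatorname{Tr}\rho\sigma}2\Big)^{K'}d(P-Q)(\rho)\,d(P-Q)(\sigma)=2^{-K'}\sum_j\binom{K'}j\|M_j(P)-M_j(Q)\|_2^2 .$$

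Form $\lfloor S/3\rfloor$ disjoint pairs of blocks of each type $PP$, $QQ$, and $PQ$. Run $2\kappa$ SWAP tests on each pair and apply Lemma 3. Combine the three averages with coefficients $1,1,-2$.

This estimate of $\Xi$ has bias at most $8e^{-12.5H}\le\frac14e^{-10H}$. Its variance is $O(S^{-1/2})$, because $36^L\le\sqrt S$. For $\ln S\ge CH$, its error is therefore at most $e^{-10H}$ with probability at least $2/3$. Accept if the estimate is at most $e^{-10H}$.

**(ii) Soundness.** This test accepts $Q=P$ and rejects whenever $\Xi>2e^{-10H}$, each with probability at least $2/3$. Suppose that $\Xi\le2e^{-10H}$, and put $J=\lfloor K'/2\rfloor$. The central binomial weight is at least $k^{-2}$, so
$$\|M_J(P)-M_J(Q)\|_2\le\sqrt2\,ke^{-5H}.$$
By (1), there is a $k^{-2}$-net of size at most $e^{2H}$. Lemma 2 with $h=2H$ gives
$$\mathcal W_1(P,Q)\le C\frac H{\sqrt{Lk}}+\frac Ck\le C\varepsilon(H).$$
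This proves (a).

**(iii) Two star-shaped ensembles.** For (b), put
$$b=\Big\lfloor\frac\Lambda{10d}\Big\rfloor,\qquad\ell=\min\{k,\lceil\ln S\rceil\},\qquad q=\Big\lfloor\min\Big\{\frac{d\ln b}{14},\frac\ell2\Big\}\Big\rfloor .$$
The hypotheses give $b\ge\sqrt\Lambda$, $q\ge1$, and $q\ge c\min(H_0,\ell)$.

Take $V,\xi,\lambda$ from Lemma 4, and rescale $\lambda$ to the interval $[0,u_0]$, where $u_0=\ell/(20k)$. Through $u=\sin^2t$, regard it also as a measure on $t\in[0,\pi/2]$. Define
$$\psi(t,v)=\cos t\,|0\rangle|0\cdots0\rangle+\sin t\,|1\rangle|v\rangle$$
and the probability measures
$$\alpha_v^\pm=\tfrac13\delta_0+\tfrac13\operatorname{Unif}[0,\pi/2]+\tfrac13\big(|\lambda|\pm\xi(v)\lambda\big).$$
Their quantile functions are $(3\pi/2)$-Lipschitz and vanish on $[0,1/3]$.

Divide the latent cube into $b^d\ge2|V|$ equal cells. Assign $\lfloor b^d/(2|V|)\rfloor$ cells to each of the directions $v$ and $-v$, for $v\in V$. This uses a fraction $\omega\ge1/2$ of the cells. The other cells output $|0\cdots0\rangle$.

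On a cell with center $z_0$, the function
$$w(z)=1-(2b\|z-z_0\|_\infty)^d$$
is uniformly distributed on $[0,1]$, is $2bd$-Lipschitz, and vanishes on the boundary. In a cell assigned to $v$ or $-v$, output $\psi(t,v)$ or $\psi(t,-v)$, respectively. For $P$, take $t$ to be the $w(z)$-quantile of $\alpha_v^+$. For $Q$, use $\alpha_v^-$. Both state maps are continuous across cells and have Lipschitz constant at most $3\pi bd\le\Lambda$.

The circuit consists of $R_y(2t)$ followed by a controlled preparation of the direction. Multiplying the angles of that preparation by $\min\{1,3w(z)\}$ makes them continuous without changing the output. Piecewise-linear interpolation approximates these generators arbitrarily well by ReLU networks with the same bound $\Lambda$.

**(iv) The ensembles are far apart.** On the star, define $f(\psi(t,\pm v))=\xi(v)\sin t$. For the same $v$ and either choice of signs, two points have distance at least $|\sin t-\sin t'|$. For different $v$, their overlap is at most $\cos t\cos t'+\frac12\sin t\sin t'$, so their distance is at least $\frac{\sqrt3}2\max(\sin t,\sin t')$. Hence $f$ is $3$-Lipschitz, and
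$$3\mathcal W_1(P,Q)\ge\int f\,d(P-Q)=\frac{2\omega}{3|V|}\sum_v\xi(v)^2\int\sqrt u\,d\lambda\ge\frac{cq}{\sqrt{k\ell}} .$$
If $\ell\ge H_0$, this is at least $c\,\varepsilon(H_0)$. Otherwise $\ell=k$, and it is at least a constant.

**(v) Their moments are close.** We have $M_k(P)-M_k(Q)=\frac{2\omega}3\int G\,d\lambda$, where
$$G=\frac1{2|V|}\sum_{v,\pm}\xi(v)\big(\psi(t,\pm v)\psi(t,\pm v)^{\mathsf T}\big)^{\otimes k}.$$
A term of degree $j$ in $v$ carries the factor $\sin^jt\cos^{2k-j}t$. Terms with odd $j$ cancel between $v$ and $-v$. Terms with $j\le2q$ cancel by the choice of $\xi$. Thus $G=\sum_{a=q+1}^kG_au^a$ is a polynomial in $u$. If $\ell=k$, its integral vanishes.

Otherwise $\ell\ge\ln S$. For complex $u$, the definition gives $\|G(u)\|_1\le(|1-u|+|u|)^k\le e^{2k|u|}$. Cauchy's estimate on $|u|=10u_0$ yields $\|G_a\|_1u_0^a\le e^\ell10^{-a}$. Only terms with $a>\ell$ survive integration, so
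$$\|M_k(P)-M_k(Q)\|_1\le\tfrac19(e/10)^\ell\le\frac1{9S}.$$
Consequently, the acceptance probabilities of any measurement on $S$ blocks differ by at most $1/18$. ∎

## IV. Distributions over Mixed States

The preceding upper bound uses purity in two places: tensor powers have rank one, and overlaps measure trace distance. Both properties fail when ancillas are discarded. The exponent of $k$ nevertheless survives.

**Theorem 5 (Any number of ancillas).** *Let $P$ be a $(d,\Lambda)$-ensemble on $n$ qubits. Every ensemble $Q$ with $M_k(Q)=M_k(P)$ satisfies*
$$\mathcal W_1(P,Q)\le\frac{n^2e^{C\sqrt{H\ln H}}}k .$$
*If $Q$ is also a $(d,\Lambda)$-ensemble, the factor $n^2$ can be omitted.*

For fixed $d$ and $\Lambda$, the exponential factor is $k^{o(1)}$. Theorem 1(b) shows that the exponent $-1$ is optimal.

### A. Polynomial Separation Without Dimension

Fix $h\ge4$, a set $X\subset\mathcal D$ with $|X|\le e^h$, and $\eta\in(0,1/2)$. Put $\delta=e^{-h}/10$. For $A,B\subset Y\subset X$, a real polynomial $g$ *separates $A$ from $B$ on $Y$* if
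$$\mathbf 1_A(y)-\delta\le g(\rho)\le1-\mathbf 1_B(y)+\delta\quad\text{whenever }y\in Y,\ D(\rho,y)\le\eta. \tag{4}$$

**Lemma 6 (Separation).** *There is $\Gamma=\Gamma(h)$, with $h\le\Gamma\le e^{C\sqrt{h\ln h}}$, such that any $A,B\subset X$ with $D(A,B)>\Gamma\eta$ are separated on $X$ by a polynomial $g$ of degree at most $\Gamma/\eta$. Moreover, $|g|\le e^\Gamma$ on $\mathcal D$.*

We first record the standard ball-growing decomposition [10].

*Clustering.—* For any $r>0$, every subset of $X$ can be partitioned into clusters, each within distance $3hr$ of one of its own points, called its center. The clusters can be given at most $2h$ colors so that two of the same color are more than $2r$ apart.

To construct one color, start with the pool of uncolored points. Pick $x$ in the pool, and let $B_i$ be the pool points within $2ri$ of $x$. The first $i$ with $|B_{i+1}|\le2|B_i|$ is at most $\log_2|X|$. Make $B_i$ a cluster, remove $B_{i+1}$ from the pool, and repeat. Each color covers at least half the uncolored points.

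*Proof of Lemma 6.* A *cut* is a function $\phi(\rho)=\operatorname{Tr}E\rho-a$, with $0\le E\le I$ and $0\le a\le1$. Cuts are $1$-Lipschitz, take values in $[-1,1]$, and are closed under negation. Write
$$Y_\phi=\{y\in Y:\phi(y)>-2\eta\}.$$

Fix an integer $2\le b\le2e^h$. We prove by induction on $t$ that, whenever $|Y|\le b^t$ and $D(A,B)>r_t$, there is a separator on $Y$ of degree at most $k_t$ and modulus at most $e^{L_t}$ on $\mathcal D$. For $t=0$, a constant works, with $r_0=\eta$, $k_0=0$, and $L_0=h$. For the inductive step put
$$M=b^{t-1},\qquad R=3hr_{t-1},\qquad r_t=2R+12\eta .$$
Call $Y$ *terminal* if no cut has both more than $M$ points of $Y$ with $\phi\ge2\eta$ and more than $M$ with $\phi\le-2\eta$.

*Step 1: In a terminal set, one side can be isolated.* Call $x\in Y$ *light* if some cut satisfies $\phi(x)\ge R+2\eta$ and $|Y_\phi|\le M$.

For $x\in A$ and $y\in B$, the Helstrom projector gives a cut with $\phi_0(x)=-\phi_0(y)>R+6\eta$. Since $Y$ is terminal, either $\phi_0-4\eta$ shows that $x$ is light, or $-\phi_0-4\eta$ shows that $y$ is light. Thus all of $A$ is light or all of $B$ is light. Using the symmetry $g\mapsto1-g$, assume the former.

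*Step 2: Separating a terminal set.* Cluster $A$ with $r=r_{t-1}$. For each cluster $A_j$, choose a cut $\phi_j$ witnessing that its center is light. Then $\phi_j\ge2\eta$ on $A_j$. By induction, some $g_j$ separates $A_j$, on $Y_{\phi_j}$, from the points at distance more than $r_{t-1}$. Define
$$G=\sum_j\mathsf s_{\eta,\tau}(\phi_j)\,g_j,\qquad\tau=\delta e^{-L_{t-1}} .$$

Let $\rho$ be within $\eta$ of $y\in Y$. The $j$-th summand always lies in $[-\delta,1+\delta]$. It has modulus at most $\delta$ if $y\notin Y_{\phi_j}$ or $D(y,A_j)>r_{t-1}$. It is at least $(1-\delta)^2$ if $y\in A_j$.

At most one cluster of each color is within $r_{t-1}$ of $y$. Since $|X|\delta\le0.1$, we obtain $-0.1\le G(\rho)\le2h+0.1$. In addition, $G(\rho)\ge0.7$ if $y\in A$, and $G(\rho)\le0.1$ if $y\in B$. Therefore
$$g'=\mathsf s_{0.15/h,\,\delta/2}\Big(\frac{G-0.4}{2h}\Big)$$
satisfies (4) with $\delta/2$ in place of $\delta$.

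The outer polynomial has degree $O(h^2)$, and $|G|\le e^{h+L_{t-1}}$ on $\mathcal D$. By (F2), $g'$ has degree at most $Ch^2(k_{t-1}+L_{t-1}/\eta)$ and modulus at most $e^{L_t}$ on $\mathcal D$, where $L_t=Ch^2L_{t-1}$.

*Step 3: Reducing to terminal sets.* If $Y$ is not terminal, choose a cut witnessing this. Replace $Y$ by two children, $Y_\phi$ and $Y_{-\phi}$, with weights $\mathsf s_{\eta,\tau'}(\phi)$ and $1-\mathsf s_{\eta,\tau'}(\phi)$, where $\tau'=\delta e^{-L_t}/(4b)$. Continue until every leaf is terminal. Each step removes more than $M$ points, so the depth is at most $b$.

The products of weights along paths are nonnegative on $\mathcal D$ and sum to one. Use them to average the leaf separators from Step 2. If $D(\rho,y)\le\eta$, the leaves that omit $y$ have total weight at most $b\tau'$. They change the average by at most $2b\tau'e^{L_t}=\delta/2$. The result satisfies (4), is bounded by $e^{L_t}$, and has degree at most
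$$k_t=Ch^2k_{t-1}+CbL_t/\eta .$$

*Step 4: Choosing parameters.* The recursions bound each of $r_t/\eta$, $L_t$, and $\eta k_t$ by $b(Ch^2)^{t+1}$. Take $t=\lceil\sqrt{h/\ln h}\rceil$ and $b=\lceil e^{h/t}\rceil$. Then $b^t\ge|X|$, and the lemma follows. ∎

### B. Proof of the Mixed-State Bound

From now on $h=3H$ and $\Gamma=\Gamma(h)$. An arbitrary source need not have a small net. The next lemma, proved in Appendix A, supplies one up to negligible mass.

**Lemma 7 (Localization).** *Under the hypotheses of Theorem 5, let $X$ be a $1/k$-net of $\operatorname{supp}P$ with $|X|\le e^h$. Then*
$$Q\{\sigma:D(\sigma,X)>Cn^2\Gamma^7/k\}\le e^{-2\Gamma}.$$

*Proof of Theorem 5.* If both are $(d,\Lambda)$-ensembles, let $X$ be the union of their $1/k$-nets and put $\eta=\Gamma/k$. By (1), $|X|\le e^h$. For arbitrary $Q$, take $X$ and $\eta=Cn^2\Gamma^7/k$ from Lemma 7. We may assume $\eta<1/2$, since otherwise the claim is trivial.

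Round $P,Q$ to nearest points of $X$, obtaining $P',Q'$. Given $A\subset X$, let $B=\{y\in X:D(y,A)>\Gamma\eta\}$. The separator from Lemma 6 has degree at most $k$, so
$$P'(A)-\delta\le\int g\,dP=\int g\,dQ\le Q'(X\setminus B)+\delta+e^{-\Gamma}.$$
By (F3) and the cost of rounding,
$$\mathcal W_1(P,Q)\le(\Gamma+2)\eta+2\delta+2e^{-\Gamma}.$$
Both $\delta$ and $e^{-\Gamma}$ are at most $1/k$, which proves both claims. ∎

## V. Related Works and Discussion

The closest quantum work is that of Yao, Li, Chen, and Zhuang [11]. They study moment-based distances for ensembles of $N$ states, for which full discriminative power requires an order that grows linearly with $N$. They also bound the sample complexity of estimating the Wasserstein distance. Our statistic $\Xi$ is a weighted sum of their moment distances. Hypothesis testing between ensembles is studied in Ref. [12].

Our upper bounds use only covering numbers, so they also hold for $N$-state ensembles with $H=\ln(kN)$, $N\ge2$. At fixed Wasserstein accuracy, a moment order logarithmic in $N$ therefore suffices for pure states. The bounds equally cover the continuous ensembles that LPQCs generate.

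The form of the tradeoff has a classical precedent. For a population of coins, Tian, Kong, and Valiant [5] obtained the rate $1/k$, and Vinayak, Kong, Valiant, and Kakade [13] identified the further regime $1/\sqrt{k\ln S}$. Polynomial approximation and moment matching are central to both works. Li, Rabani, Schulman, and Swamy [14] removed the alphabet size from the number of draws per sample, for mixtures lying in a low-dimensional *linear* subspace. That hypothesis does not cover LPQCs, since even a Lipschitz curve can span the whole operator space.

To our knowledge, the sharp factor $d\ln\Lambda$ and the dimension-free exponent in trace distance are new. The dichotomy behind Lemma 6 resembles Indyk's construction for nearest-neighbor search in $\ell_\infty$ [15], although the goal here is low polynomial degree.

Theorem 1(b) also limits training. Any loss computed from at most $k$ copies of each of $S$ samples has nearly the same law on the two ensembles constructed there. This includes the transport loss of Ref. [1] when its cost entries are measured. The theorem further shows that reaching the $1/k$ regime requires exponentially many seeds in $k$ in the worst case.

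Three gaps remain.

- When $\ln\Lambda\ll\ln k$, the two sides of Theorem 1 differ by the factor $H/H_0$.
- We do not know whether $n^2e^{C\sqrt{H\ln H}}$ in Theorem 5 can be replaced by a polynomial in $H$.
- Theorem 5 gives no explicit seed count. By compactness, finitely many seeds verify a given $P$ to any accuracy above its bound. The total number of copies cannot be independent of $n$, since testing the maximally mixed state already requires $\Omega(2^n)$ copies [16].

## Appendix A: Localizing an Arbitrary Source

We prove Lemma 7 with a regularized Christoffel function, a standard tool for inferring supports from moments [17].

Let $\ell$ be the least multiple of $3n$ above $C_1n^2\Gamma$, and put $\tau=k^{-2\ell}$ and $\eta_1=C_2n^2\Gamma^5/k$. Here $C_1$, and then $C_2$, are sufficiently large constants. The lemma is trivial unless $\eta_1<1/2$.

*Step 1: Polynomial weights covering all states.* Cluster $X$ with $r=\Gamma\eta_1$, obtaining clusters $A_j$ with centers $x_j$. Apply Lemma 6 at scale $\eta_1$ to separate $A_j$ from the points farther than $r$, and call the separator $g_j$. Put $R=4hr$.

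At each point of $\operatorname{supp}P$, all $g_j$ lie in $[-\delta,1+\delta]$, at least one is at least $1-\delta$, and at most $2h$ exceed $\delta$. On that support, $|g_j|\le\delta$ outside the ball $B(x_j,R)$.

Consequently $G=\sum_jg_j^{2\lceil h\rceil}$ lies in $[0.9,3h]$ on $\operatorname{supp}P$. At any state where all $|g_j|<1/2$, we have $0\le G\le0.3$. Define
$$\chi_0=4\,\mathsf s_{0.1/h,\tau}\Big(\frac{0.6-G}{3h}\Big)^2,\qquad\chi_j=4\,\mathsf s_{1/64,\tau}\Big(\frac{g_j^2-1/8}4\Big)^2+\Big(\frac{g_j}2\Big)^{2\lceil\ln(1/\tau)\rceil}.$$

These polynomials are nonnegative. At every state at least one of them is at least $1$: this holds for $\chi_j$ if $|g_j|\ge1/2$, and for $\chi_0$ if there is no such $j$. On $\operatorname{supp}P$ we have $\chi_0\le4\tau^2$ and $\chi_j\le5$, with $\chi_j\le5\tau$ outside $B(x_j,R)$.

Their degrees are $O(h^3n^2\Gamma^2/\eta_1)$. For large $C_2$, these degrees and $2\ell$ are all at most $k/2$. In particular, moment matching gives $Q\{\chi_0\ge1\}\le4\tau^2$.

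*Step 2: Detecting distant states.* Fix $j\ge1$. Regard $v(\rho)=(\rho-x_j)^{\otimes\ell}$ as a vector in the real Hilbert–Schmidt space. Moment matching gives
$$\Sigma:=\int\chi_j\,vv^{\mathsf T}dP=\int\chi_j\,vv^{\mathsf T}dQ .$$
Put $\mu=(2^nk^2)^{-\ell}$. If $D(\sigma,x_j)>4R$, let $E$ be the Helstrom projector and set $a=(E/4R)^{\otimes\ell}$. Then $\langle a,v(\sigma)\rangle\ge1$. Since $R\ge1/k$,
$$a^{\mathsf T}(\Sigma+\mu)a\le5\cdot16^{-\ell}+5\tau(4R)^{-2\ell}+\mu\,2^{n\ell}(4R)^{-2\ell}\le11\cdot16^{-\ell}.$$
By Cauchy–Schwarz, $v(\sigma)^{\mathsf T}(\Sigma+\mu)^{-1}v(\sigma)\ge16^\ell/11$. Integrating against $\chi_jQ$ yields
$$Q\{\chi_j\ge1,\ D(\cdot,x_j)>4R\}\le11\cdot16^{-\ell}\operatorname{Tr}\big[\Sigma(\Sigma+\mu)^{-1}\big]. \tag{A1}$$

*Step 3: Bounding the trace.* Take a $\zeta$-net of $\operatorname{supp}P$, where $\zeta=(2^{n+2}k)^{-3n}$. By (1), it has size at most $e^{Cn^2H}$.

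Around each net point $y$, expand $v(\rho)$ in $\rho-y$ and keep the terms of degree less than $\ell/(3n)$. Their coefficients span a space of dimension at most $(4^n+1)^{\ell/(3n)}\le2^\ell$. If $D(\rho,y)\le\zeta$, the remainder has norm at most $4^\ell\zeta^{\ell/(3n)}\le\sqrt\mu$.

Let $W$ be the sum of these spaces. The operator $\Sigma(\Sigma+\mu)^{-1}$ is bounded above by both $I$ and $\Sigma/\mu$. Taking its trace separately on $W$ and $W^\perp$ gives
$$\operatorname{Tr}\big[\Sigma(\Sigma+\mu)^{-1}\big]\le\dim W+\frac1\mu\int\chi_j\operatorname{dist}(v,W)^2\,dP\le2^\ell e^{Cn^2H}+5 .$$
Summing (A1) over the clusters, we conclude that
$$Q\{D(\cdot,X)>4R\}\le4\tau^2+11e^h16^{-\ell}\big(2^\ell e^{Cn^2H}+5\big)\le e^{-2\Gamma}$$
for large $C_1$. Finally, $4R=16h\Gamma\eta_1\le Cn^2\Gamma^7/k$. ∎
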